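\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,natbib}
\usepackage[margin=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Regret}{\operatorname{Regret}}
\newcommand{\Reward}{\operatorname{Reward}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Hilbert}{\mathcal{H}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ang}[1]{\langle #1\rangle}

\title{Unconstrained Online Linear Learning with an Unknown Horizon:\\
Sharp Constants and an Integral Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider unconstrained online linear optimization in a Hilbert space, when the horizon $T$ is unknown and the regret against the origin must stay bounded. For any positive nonincreasing sequence $\beta_t$, we give an explicit algorithm whose regret against a comparator of norm $U$ is at most $\eps+U\sqrt{2T\log(1+U\sqrt T/\beta_T)}$, where $\eps=(\sum_t\beta_t/t+\beta_1/3)/(e\sqrt{2\pi})$. We prove that no algorithm has such a bound if the series diverges, and that the constant $e\sqrt{2\pi}$ is optimal. We also characterize the attainable rates: for a nondecreasing sequence $r_T$, regret $Ur_T$ is achievable for all large $T$ if and only if $\sum_T T^{-1/2}\exp(-r_T^2/2T)<\infty$. The threshold is $r_T^2/T=\log T+2\log\log T+2\log\log\log T+\cdots$, compared with $\log T-2\log\log T+O(1)$ for a known horizon. The lower bounds come from an inequality that charges all horizons to a single budget.
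\end{abstract}

\section{Introduction}

In unconstrained online linear optimization, a player competes with every point of a Hilbert space at once. The usual requirement is that the regret against the origin never exceed a constant $\eps$. The aim is then to make the regret against a comparator of norm $U$ as small as possible, knowing neither $U$ nor the number of rounds $T$.

Improving on \citet{streeter12} and \citet{orabona13}, \citet[Thm.~12]{mo14} showed that, for gradients of norm at most one, their AdaptiveNormal algorithm has regret at most
\begin{equation}\label{eq:mo}
O(\eps)+U\sqrt{2aT\log\Big(1+\frac{U\sqrt{aT}\,\log^2(T+1)}{\eps}\Big)},\qquad a>\frac{3\pi}{4}.
\end{equation}
The factor $\log^2(T+1)$ appears neither in their known-horizon bound nor in the lower bound. The coin-betting algorithm of \citet{op16} guarantees $\eps+U\sqrt{T\log(1+24U^2T^2/\eps^2)}$, which removes $a$ but pays a higher power of $T$ inside the logarithm. Later algorithms replace $T$ by the sum of the squared gradient norms, with larger constants \citep{co18,mk20,jc22}. \citet{zcp22} obtained the optimal leading constant when the regret at the origin may grow like $\sqrt T$, and \citet{zycp24} came arbitrarily close to that constant while adapting to the gradients. These last two results concern a different trade-off, since the player's loss is unbounded. The lower bounds in this line of work treat one horizon at a time, so they cannot show what it costs not to know $T$.

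In this work we determine that cost. We study guarantees of the form
\begin{equation}\label{eq:form}
\Regret_T(u)\le\eps+\norm u\sqrt{2T\log\Big(1+\frac{\norm u\sqrt T}{\beta_T}\Big)}
\qquad\text{for all $T$ and $u$},
\end{equation}
where $\beta_t$ is positive and nonincreasing. Our main result is that \emph{the smallest $\eps$ for which \eqref{eq:form} is achievable is}
\[
\frac{1+o(1)}{e\sqrt{2\pi}}\sum_{t\ge1}\frac{\beta_t}{t},
\]
where the $o(1)$ vanishes with the ratio of $\beta_1$ to the sum. In particular, \eqref{eq:form} is achievable with a finite $\eps$ exactly when the series converges. Hence \eqref{eq:mo} can be attained with $a=1$, and its factor $\log^2T$ can then be lowered to $\log T\,(\log\log T)^2$, but not to $\log T\log\log T$.

The upper bound, in Section~\ref{sec:upper}, is non-asymptotic, and has a gradient-adaptive version with the same leading term. The lower bound, in Section~\ref{sec:lower}, applies even to a player who knows $U$, and assumes no regularity of the regret as a function of $T$. It leads to a necessary and sufficient condition for an arbitrary nondecreasing regret rate to be achievable. For comparison, and as a building block, Section~\ref{sec:known} solves the known-horizon problem to second order. Table~\ref{tab} collects the resulting rates.

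\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\multicolumn{3}{l}{\textbf{Known $T$}}\\\hline
Lower bound & $(1-o(1))\log T$ & from \citet{zcp22}\\
Minimax value & $\log T-2\log_2T+O(1)$ & Theorem~\ref{thm:known}\\[1mm]
\multicolumn{3}{l}{\textbf{Unknown $T$}}\\\hline
AdaptiveNormal & $(a+o(1))\log T$, \ $a>3\pi/4$ & \citet{mo14}\\
Coin betting & $(2+o(1))\log T$ & \citet{op16}\\
Achievable for any $c>2$ & $\log T+2\log_2T+\dots+2\log_{j-1}T+c\log_jT$ & Theorem~\ref{thm:upper}\\
Not achievable & $\log T+2\log_2T+\dots+2\log_{j-1}T+2\log_jT$ & Theorem~\ref{thm:test}
\end{tabular}
\caption{Values of $\Regret^2/(U^2T)$ as $T\to\infty$, for a fixed comparator norm $U$ and a fixed bound on the regret at the origin. Here $\log_j$ is the $j$-fold iterated logarithm, and $j\ge2$ is arbitrary.}
\label{tab}
\end{table}

Several ingredients come from earlier work. Mixing over bets with a density close to $1/\lambda$ is due to \citet{robbins70}. It was used in betting by \citet{jo19} and \citet{oj24} to prove laws of the iterated logarithm, and the wealth of such mixtures already points to the leading term $\log T$ in the table. Our potential uses the improper prior $d\lambda/\lambda$ as in Squint \citep{kve15}, with the decreasing weights and the borrowing argument of \citet{mo14}. Our integral test is an analogue of the Kolmogorov--Erd\H os--Feller test \citep{erdos42}, which has a game-theoretic proof by \citet{smt14}. That test decides whether a random walk crosses a boundary infinitely often. Regret requires a reward proportional to the overshoot, and this leads to a different series and a different threshold. Iterated-logarithm costs have also been proved recently for other criteria, namely expected rejection times \citep{orabona26} and expected log-wealth \citep{corenflos26}. To our knowledge, the sharp form of the upper bounds, the lower bound across horizons, and the characterization of regret rates are new.

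\section{Notation and Problem Setting}

Let $\Hilbert\neq\{0\}$ be a real Hilbert space. In round $t$ a deterministic player picks $w_t\in\Hilbert$ and then observes $g_t\in\Hilbert$ with $\norm{g_t}\le1$. Any other known bound on the gradients reduces to this one by scaling. Put $\theta_t=-\sum_{s\le t}g_s$ and
\[
\Reward_T=-\sum_{t=1}^T\ang{g_t,w_t},\qquad
\Regret_T(u)=\ang{\theta_T,u}-\Reward_T .
\]
Let $R_T(U)$ be the supremum of $\Regret_T(u)$ over all gradient sequences and all $\norm u\le U$. An algorithm has \emph{budget} $\eps$ if $R_T(0)\le\eps$ for every $T$, that is, if its wealth $\eps+\Reward_T$ is never negative.

We write $\hat\theta=\theta/\norm\theta$, with $\hat\theta=0$ if $\theta=0$, and $x_+=\max(x,0)$. Throughout,
\[
K=e\sqrt{2\pi}\approx6.81 .
\]

\section{Reward, Regret, and the One-Round Game}\label{sec:tools}

We use the duality between reward and regret \citep[Thm.~1]{mo14} in both directions. For upper bounds, let $f^*(U)=\sup_{x\ge0}(Ux-f(x))$. By Cauchy--Schwarz,
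\begin{equation}\label{eq:dual}
\Reward_T\ge f(\norm{\theta_T})-c\quad\Longrightarrow\quad\Regret_T(u)\le c+f^*(\norm u).
\end{equation}

For lower bounds, fix a unit vector $\nu$ and let $g_t=-\sigma_t\nu$, where the $\sigma_t$ are independent uniform signs. Put $S_t=\sigma_1+\dots+\sigma_t$. If the algorithm has budget $\eps$, then $W_t=\eps+\Reward_t$ is a nonnegative martingale with mean $\eps$. The comparators $\pm U\nu$ show that
\begin{equation}\label{eq:wealth}
R_t(U)\le\eps+Ur\quad\Longrightarrow\quad W_t\ge U(|S_t|-r)_+ .
\end{equation}
We will need the de Moivre--Laplace theorem \citep[Ch.~VII]{feller68}: uniformly over integers $|y|\le t^{3/5}$ with the parity of $t$,
\begin{equation}\label{eq:llt}
p_t(y):=\Prob(S_t=y)=(1+o(1))\sqrt{\frac2{\pi t}}\;e^{-y^2/2t}.
\end{equation}

Call $h:\mathbb R\to\mathbb R$ \emph{parallel} if it is even and $C^2$, and $h''$ is nonnegative and nondecreasing on $[0,\infty)$. The next lemma is a form of the parallel-adversary lemma of \citet[Lemma~8]{mo14}.

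\begin{lemma}\label{lem:round}
If $h$ is parallel, then $y\mapsto h(\sqrt y)$ is convex and nondecreasing. Moreover, if $x=\norm\theta$, $a>0$, $\norm g\le a$ and $c=\ang{\hat\theta,g}/a$, then
\[
h(\norm{\theta-g})\le\frac{1-c}2\,h(x+a)+\frac{1+c}2\,h(x-a).
\]
\end{lemma}
\begin{proof}
On $[0,\infty)$ the function $h'$ is nonnegative and convex, with $h'(0)=0$. So $h'(x)/x$ is nonnegative and nondecreasing, which gives the first claim. The second follows because $|c|\le1$ and $\norm{\theta-g}^2\le\frac{1-c}2(x+a)^2+\frac{1+c}2(x-a)^2$.
\end{proof}

Given parallel functions $f_t$, and writing $x=\norm{\theta_{t-1}}$, the play
\begin{equation}\label{eq:play}
w_t=\hat\theta_{t-1}\,\frac{f_t(x+1)-f_t(x-1)}2
\end{equation}
therefore ensures
\begin{equation}\label{eq:step}
f_t(\norm{\theta_t})+\ang{g_t,w_t}\le\frac{f_t(x+1)+f_t(x-1)}2 .
\end{equation}
Proofs omitted from the following sections are in the Appendix.

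\section{A Unit-Variance Normal Approximation for Known Horizons}\label{sec:known}

We begin with the benchmark against which the cost of an unknown horizon is measured.

\begin{theorem}\label{thm:known}
Fix $U,\eps>0$. As $T\to\infty$, the infimum of $R_T(U)$ over algorithms with budget $\eps$, which may depend on $T$ and $U$, is
\[
U\sqrt{T\big(\log T-2\log\log T+O(1)\big)} .
\]
\end{theorem}

In one dimension this can be derived from the characterization of fixed-horizon rewards by \citet{cover65}. For a general $\Hilbert$ we smooth a cubic benchmark, following the comparison inequalities of \citet{eaton70} and \citet{pinelis94}. A Normal of variance $1$ can then stand in for the adversary, where \citet{mo14} used variance $\pi/2$.

\begin{lemma}\label{lem:block}
Let $N\ge1$, $r\ge2\sqrt N$ and $c=21N^{3/2}r^{-2}e^{-r^2/2N}$. There is a strategy that plays $0$ after round $N$ and guarantees $c+\Reward_t\ge(\norm{\theta_t}-r)_+$ for all $t\le N$.
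\end{lemma}

\section{A Family of Algorithms for Unknown Horizons}\label{sec:upper}

Our potentials are built from the function
\begin{equation}\label{eq:psi}
\psi(z)=\int_0^\infty(\cosh\lambda z-1)\,e^{-\lambda^2/2}\,\frac{d\lambda}\lambda=\sum_{j\ge1}\frac{z^{2j}}{2j\,(2j-1)!!} .
\end{equation}
The series shows that $\psi$ is parallel and that $\psi'(z)=e^{z^2/2}\int_0^ze^{-y^2/2}dy$.

\subsection{The basic algorithm}

\begin{theorem}\label{thm:upper}
Let $\beta_1\ge\beta_2\ge\dots>0$, and play \eqref{eq:play} with $f_t(x)=\frac{2\beta_t}K\,\psi(x/\sqrt t)$. Then, for all $T\ge1$ and $u\in\Hilbert$,
\[
\Regret_T(u)\le\frac1K\sum_{t=1}^T\frac{\beta_t}{t-1/6}+\norm u\sqrt{2T\log\Big(1+\frac{\norm u\sqrt T}{\beta_T}\Big)} .
\]
\end{theorem}

The algorithm stores only $\theta_t$ and evaluates $\psi$ twice per round. The constant $K$ enters through the following estimate.

\begin{lemma}\label{lem:conj}
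For all $v\ge0$, we have $\psi^*(v)\le v\sqrt{2\log(1+2v/K)}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A change of variables gives $\psi(x/\sqrt t)=\int_0^\infty(\cosh\lambda x-1)e^{-\lambda^2t/2}\,d\lambda/\lambda$. The average of the two values $\cosh\lambda(x\pm1)-1$ is
\[
(\cosh\lambda x-1)\cosh\lambda+(\cosh\lambda-1).
\]
Since $\cosh\lambda\le e^{\lambda^2/2}$ and $\beta_t\le\beta_{t-1}$, for $t\ge2$ we obtain
\[
\frac{f_t(x+1)+f_t(x-1)}2\le f_{t-1}(x)+f_t(1).
\]
In round $1$ we have $x=0$, and the left side equals $f_1(1)$. Summing \eqref{eq:step} gives
\[
\Reward_T\ge f_T(\norm{\theta_T})-\sum_{t\le T}f_t(1).
\]
By induction $j(2j-1)!!\ge6^{j-1}$, so \eqref{eq:psi} yields $2\psi(1/\sqrt t)\le\sum_{j\ge1}6^{1-j}t^{-j}=1/(t-1/6)$. This bounds $f_t(1)$. Finally, $f_T^*(U)=b\,\psi^*(U\sqrt T/b)$ with $b=2\beta_T/K$, and we conclude by \eqref{eq:dual} and Lemma~\ref{lem:conj}.
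\end{proof}

For example, take $\beta_t=\eps/\log^2(t+1)$. The first three terms of $\sum_t\beta_t/(t-1/6)$ total less than $3.2\eps$, and the others total at most $\frac{30}{23}\eps/\log4<\eps$. The sum is thus below $K\eps$, and
\[
\Regret_T(u)\le\eps+\norm u\sqrt{2T\log\Big(1+\frac{\norm u\sqrt T\log^2(T+1)}\eps\Big)},
\]
which is \eqref{eq:mo} with $a=1$.

\subsection{Adapting to the gradient norms}

The same constants can be kept when $T$ is replaced by $V_T=1+\sum_{t\le T}\norm{g_t}^2$, at the cost of an additive logarithmic term. Define
\[
F(x,V)=\int_0^\infty(1+\eta)\Big(\cosh\frac{\eta x}{1+\eta}-1\Big)e^{-\eta^2V/2}\,\frac{d\eta}\eta .
\]

\begin{theorem}\label{thm:grad}
Let $\beta:[1,\infty)\to(0,\infty)$ be nonincreasing, and play
\[
w_t=\frac{2\beta(V_{t-1})}K\,\partial_xF(\norm{\theta_{t-1}},V_{t-1})\,\hat\theta_{t-1}.
\]
Then, for all $T\ge1$ and $u\in\Hilbert$, with $L=\log\big(1+\norm u\sqrt{V_T}/\beta(V_T)\big)$,
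\[
\Regret_T(u)\le\frac1K\Big(\int_1^{V_T}\frac{\beta(v)}v\,dv+4\beta(1)\Big)+\norm u\sqrt{2V_TL}+\norm u\,(2L+3).
\]
\end{theorem}

\section{Tight Bounds for Unknown Horizons}\label{sec:lower}

Low regret at a given horizon uses up part of the player's budget. The next theorem shows that these parts add up over all horizons, in the manner of Kraft's inequality for code lengths.

\begin{theorem}\label{thm:lower}
Let $U,\eps,\delta>0$. There is an $n$, depending only on $\delta$ and $U/\eps$, with the following property. If an algorithm has budget $\eps$ and satisfies $R_t(U)\le\eps+Ur_t$ for all $t\ge n$, where $r_t\in[0,\infty]$, then
\[
\sum_{t\ge n}\frac U{\sqrt t}\,\exp\Big(-\frac{r_t^2}{2t}\Big)\le(K+\delta)\,\eps .
\]
\end{theorem}

The proof follows the expectation of a concave function of the wealth, which can fall by at most $\eps$ over the whole game. A logarithmic Sobolev inequality shows that its fall in round $t$ is essentially at least a Dirichlet energy. The regret guarantee forces the wealth to climb near $\pm r_t$, which bounds that energy from below.

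\subsection{The exact budget of a regret bound}

Let $\eps^*(\beta)\in[0,\infty]$ be the infimum of those $\eps>0$ for which some algorithm guarantees \eqref{eq:form}.

\begin{corollary}\label{cor:price}
For each $\delta>0$ there is a constant $C_\delta$ such that every positive nonincreasing sequence $\beta$, with $\Sigma=\sum_{t\ge1}\beta_t/t\in(0,\infty]$, satisfies
\[
\frac\Sigma{K+\delta}-C_\delta\,\beta_1\ \le\ \eps^*(\beta)\ \le\ \frac{\Sigma+\beta_1/3}K .
\]
\end{corollary}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}, since $\sum_t\big(\frac1{t-1/6}-\frac1t\big)\le\sum_t\frac1{5t^2}<\frac13$.

Suppose \eqref{eq:form} holds with $\eps$. Then it also holds with $\eps'=\eps+\beta_1$. Apply Theorem~\ref{thm:lower} with budget $\eps'$, with $U=\eps'$, and with $r_t^2=2t\log(1+U\sqrt t/\beta_t)$. Then $n$ depends only on $\delta$. As $\beta_t\le U$,
\[
\frac U{\sqrt t}\,e^{-r_t^2/2t}=\frac{\beta_t}t\cdot\frac1{1+\beta_t/(U\sqrt t)}\ge\frac{\beta_t}t-\frac{\beta_1}{t^{3/2}} .
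\]
The terms of $\Sigma$ with $t<n$ total at most $\beta_1(1+\log n)$. Hence $\Sigma\le(K+\delta)(\eps+\beta_1)+(4+\log n)\beta_1$.
\end{proof}

Thus $\eps^*(\beta)/\Sigma\to1/K$ as $\beta_1/\Sigma\to0$ with $\Sigma$ finite, as happens for $\beta_t=t^{-\alpha}$ with $\alpha\downarrow0$. It follows that $K$ cannot be increased in Theorem~\ref{thm:upper} or decreased in Theorem~\ref{thm:lower}.

\subsection{An integral test for regret rates}

We now drop the special form \eqref{eq:form} and consider an arbitrary rate. Since the adversary may play $g_t=0$, the function $R_T(U)$ is nondecreasing in $T$, so it is natural to assume the same of the rate.

\begin{theorem}\label{thm:test}
For a nonnegative nondecreasing real sequence $r_T$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\sum_{T\ge1}T^{-1/2}\exp(-r_T^2/2T)<\infty$.
\item[(b)] For every $\eps>0$ there is an algorithm with budget $\eps$ such that, for every $U>0$, we have $R_T(U)\le Ur_T$ for all sufficiently large $T$.
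\item[(c)] For some $\eps,U>0$ there is an algorithm with budget $\eps$ such that $R_T(U)\le Ur_T$ for all sufficiently large $T$.
\end{enumerate}
\end{theorem}

By the equivalence of (b) and (c), knowing $U$ does not enlarge the set of achievable rates. Knowing $T$ does help. For $j\ge2$, the series for
\[
r_T^2=T\big(\log T+2\log_2T+\dots+2\log_{j-1}T+c\log_jT\big)
\]
converges if and only if $c>2$. So every algorithm with a finite budget has, for every $U>0$,
\[
R_T(U)>U\sqrt{T(\log T+2\log\log T)}\qquad\text{for infinitely many }T.
\]
The second term here has the opposite sign to the one in Theorem~\ref{thm:known}. For $c>2$, the rate is attained by the algorithm of Theorem~\ref{thm:upper}: pick $c'\in(2,c)$, and for large $t$ let $1/\beta_t$ be proportional to $(\log_{j-1}t)^{c'/2}\prod_{i=1}^{j-2}\log_it$.

\begin{small}
\begin{thebibliography}{99}
\bibitem[Corenflos(2026)]{corenflos26} A.~Corenflos. An iterated-logarithm price of anytime validity for log-optimal e-processes. arXiv:2611.11874, 2026.
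\bibitem[Cover(1965)]{cover65} T.~M. Cover. Behavior of sequential predictors of binary sequences. \emph{Fourth Prague Conference on Information Theory}, 1965.
\bibitem[Cutkosky and Orabona(2018)]{co18} A.~Cutkosky and F.~Orabona. Black-box reductions for parameter-free online learning in Banach spaces. \emph{COLT}, 2018.
\bibitem[Eaton(1970)]{eaton70} M.~L. Eaton. A note on symmetric Bernoulli random variables. \emph{Ann. Math. Statist.}, 41, 1970.
\bibitem[Erd\H{o}s(1942)]{erdos42} P.~Erd\H{o}s. On the law of the iterated logarithm. \emph{Ann. of Math.}, 43, 1942.
\bibitem[Feller(1968)]{feller68} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, vol.~I, 3rd ed. Wiley, 1968.
\bibitem[Gross(1975)]{gross75} L.~Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.}, 97, 1975.
\bibitem[Jacobsen and Cutkosky(2022)]{jc22} A.~Jacobsen and A.~Cutkosky. Parameter-free mirror descent. \emph{COLT}, 2022.
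\bibitem[Jun and Orabona(2019)]{jo19} K.-S. Jun and F.~Orabona. Parameter-free online convex optimization with sub-exponential noise. \emph{COLT}, 2019.
\bibitem[Koolen and van Erven(2015)]{kve15} W.~M. Koolen and T.~van Erven. Second-order quantile methods for experts and combinatorial games. \emph{COLT}, 2015.
\bibitem[McMahan and Orabona(2014)]{mo14} H.~B. McMahan and F.~Orabona. Unconstrained online linear learning in Hilbert spaces: Minimax algorithms and Normal approximations. \emph{COLT}, 2014. arXiv:1403.0628.
\bibitem[Mhammedi and Koolen(2020)]{mk20} Z.~Mhammedi and W.~M. Koolen. Lipschitz and comparator-norm adaptivity in online learning. \emph{COLT}, 2020.
\bibitem[Orabona(2013)]{orabona13} F.~Orabona. Dimension-free exponentiated gradient. \emph{NIPS}, 2013.
\bibitem[Orabona(2026)]{orabona26} F.~Orabona. Optimal priors for betting tests with bounded payoffs: An exact expected-time characterization. arXiv:2610.25821, 2026.
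\bibitem[Orabona and Jun(2024)]{oj24} F.~Orabona and K.-S. Jun. Tight concentrations and confidence sequences from the regret of universal portfolio. \emph{IEEE Trans. Inform. Theory}, 70, 2024. arXiv:2110.14099.
\bibitem[Orabona and P\'al(2016)]{op16} F.~Orabona and D.~P\'al. Coin betting and parameter-free online learning. \emph{NIPS}, 2016. arXiv:1602.04128.
\bibitem[Pinelis(1994)]{pinelis94} I.~Pinelis. Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. \emph{Ann. Statist.}, 22, 1994.
\bibitem[Robbins(1970)]{robbins70} H.~Robbins. Statistical methods related to the law of the iterated logarithm. \emph{Ann. Math. Statist.}, 41, 1970.
\bibitem[Sasai et~al.(2014)]{smt14} T.~Sasai, K.~Miyabe, and A.~Takemura. A game-theoretic proof of Erd\H{o}s--Feller--Kolmogorov--Petrowsky law of the iterated logarithm for fair-coin tossing. arXiv:1408.1790, 2014.
\bibitem[Streeter and McMahan(2012)]{streeter12} M.~Streeter and H.~B. McMahan. No-regret algorithms for unconstrained online convex optimization. \emph{NIPS}, 2012. arXiv:1211.2260.
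\bibitem[Zhang et~al.(2022)]{zcp22} Z.~Zhang, A.~Cutkosky, and I.~Ch. Paschalidis. PDE-based optimal strategy for unconstrained online learning. \emph{ICML}, 2022. arXiv:2201.07877.
\bibitem[Zhang et~al.(2024)]{zycp24} Z.~Zhang, H.~Yang, A.~Cutkosky, and I.~Ch. Paschalidis. Improving adaptive online learning using refined discretization. \emph{ALT}, 2024. arXiv:2309.16044.
\end{thebibliography}
\end{small}

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:block}}
\begin{proof}
Put $d=N/r$ and $a=r-2d$, so that $a\ge r/2$. Let $h(x)=(|x|-a)_+^3/(27d^2)$. The AM--GM inequality gives $y^3+2(3d)^3\ge27d^2y$ for $y\ge0$, and hence $h(x)\ge(|x|-r)_+$.

Let $Z$ be standard Normal, and set $f_t(x)=\E\,h(x+\sqrt{N-t}\,Z)$ for $0\le t\le N$. By Jensen's inequality, $f_t\ge h$. The function $h''$ is even, nonnegative and convex, and $f_t''$ inherits these properties. So $f_t$ is parallel. For the same reason, $k(y)=\frac12(f_t(x+y)+f_t(x-y))$ is parallel for each fixed $x$. Then $k(\sqrt{\cdot})$ is convex by Lemma~\ref{lem:round}, and $\E Z^2=1$ gives
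\[
\frac{f_t(x+1)+f_t(x-1)}2=k(1)\le\E\,k(|Z|)=f_{t-1}(x).
\]
Playing \eqref{eq:play} and summing \eqref{eq:step}, we obtain $f_0(0)+\Reward_t\ge f_t(\norm{\theta_t})\ge(\norm{\theta_t}-r)_+$. Finally,
\[
f_0(0)\le\frac2{27d^2}\,\frac{e^{-a^2/2N}}{\sqrt{2\pi N}}\int_0^\infty y^3e^{-ay/N}dy
=\frac{12}{27d^2}\Big(\frac Na\Big)^4\frac{e^{-a^2/2N}}{\sqrt{2\pi N}} .
\]
Since $N/a\le2d$, $a^2\ge r^2-4N$ and $192e^2/(27\sqrt{2\pi})<21$, this is at most $c$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:known}}
\begin{proof}
For a real constant $C$, let $r^2=T(\log T-2\log\log T+C)$, so that $e^{-r^2/2T}=e^{-C/2}\,T^{-1/2}\log T$.

For the upper bound, multiply the plays of Lemma~\ref{lem:block}, with $N=T$, by $U$. The resulting budget is $(21+o(1))Ue^{-C/2}$, which is at most $\eps$ if $C$ and then $T$ are large. By \eqref{eq:dual}, $R_T(U)\le\eps+Ur$.

For the lower bound, suppose that $R_T(U)\le\eps+Ur$, and put $\ell=\sqrt{T/\log T}$. Then $r\ell/T\to1$. By \eqref{eq:wealth} and \eqref{eq:llt}, there is an absolute constant $c_0>0$ such that, for large $T$,
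\[
\eps=\E W_T\ge U\ell\;\Prob(r+\ell\le S_T\le r+2\ell)\ge c_0\,U\ell^2\,T^{-1/2}e^{-r^2/2T}=c_0\,Ue^{-C/2}.
\]
This fails if $C$ is sufficiently negative. In both bounds the additive $\eps$ changes $R_T(U)^2/(U^2T)$ by $o(1)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:conj}}
\begin{proof}
The square $[0,z]^2$ contains a quarter disc of radius $z$, so $\big(\int_0^ze^{-y^2/2}dy\big)^2\ge\frac\pi2(1-e^{-z^2/2})$. Thus, for $z\ge0$,
\begin{equation}\label{eq:disc}
\psi'(z)\ge\sqrt{\pi/2}\;e^{z^2/2}\sqrt{1-e^{-z^2/2}}\ge\sqrt{\pi/2}\,\big(e^{z^2/2}-1\big).
\end{equation}
For $v>0$ define
\[
\zeta=\sqrt{2\log(1+2v/K)},\qquad p=e^{-\zeta^2/2},\qquad m=1-p,\qquad z=\zeta+m/\zeta .
\]
Direct calculation gives $v=\sqrt{\pi/2}\;e^{\zeta^2/2}\cdot em$ and $\frac d{dv}(v\zeta)=z$. Both $\psi^*(v)$ and $v\zeta$ vanish at $v=0$, and $(\psi^*)'$ is the inverse of $\psi'$. It therefore suffices to show that $\psi'(z)\ge v$.

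Write $z^2/2=\zeta^2/2+a$, where $a=m+m^2/(2\zeta^2)$. By \eqref{eq:disc}, it is enough to prove $e^a\sqrt{1-pe^{-a}}\ge em$, that is,
\[
Q:=2a-2-2\log m+\log(1-pe^{-a})\ge0 .
\]
We combine three estimates.
\begin{itemize}
\item Since $\zeta^2=2\log(1/p)\le2m/p$, we have $2a-2\ge-2p+mp/2$.
\item By concavity and $e^{-a}\le1/(1+m)$, we have $\log(1-pe^{-a})\ge e^{-a}\log m\ge(\log m)/(1+m)$.
\item For $m\in(0,1)$, we have $-\log m\ge2(1-m)/(1+m)=2p/(1+m)$.
\end{itemize}
Together they give
\[
Q\ge-2p+\frac{mp}2+\frac{1+2m}{1+m}\cdot\frac{2p}{1+m}=p\Big(\frac m2-\frac{2m^2}{(1+m)^2}\Big),
\]
which is nonnegative because $(1+m)^2\ge4m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:grad}}
\begin{proof}
\emph{The reward.} Rounds with $g_t=0$ change nothing, so fix a round with $a=\norm{g_t}>0$, and let $x=\norm{\theta_{t-1}}$. For $\eta>0$, put $\lambda=\eta/(1+\eta)$ and $\kappa=e^{-\eta^2a^2/2}$. For $y=\pm\lambda a$, Taylor's theorem gives
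\[
y-\log(1+y)\le\frac{y^2}{2(1-\lambda)^2}=\frac{\eta^2a^2}2 .
\]
Hence $\kappa e^{\pm\lambda a}\le1\pm\lambda a$, and so $\kappa\cosh\lambda(x\pm a)\le\cosh\lambda x\pm\lambda a\sinh\lambda x$. Lemma~\ref{lem:round} then yields
\[
\kappa\big(\cosh\lambda\norm{\theta_t}-1\big)\le(\cosh\lambda x-1)-\lambda\sinh(\lambda x)\ang{\hat\theta_{t-1},g_t}+(1-\kappa).
\]
Integrate against $(1+\eta)e^{-\eta^2V_{t-1}/2}\,d\eta/\eta$ to get
\begin{align*}
F(\norm{\theta_t},V_t)\le{}&F(x,V_{t-1})-\partial_xF(x,V_{t-1})\ang{\hat\theta_{t-1},g_t}\\
&+\frac12\log\frac{V_t}{V_{t-1}}+\sqrt{\frac\pi2}\,\big(V_{t-1}^{-1/2}-V_t^{-1/2}\big).
\end{align*}
Multiply by $2\beta(V_{t-1})/K$ and sum over $t$, using $F\ge0$ and $\beta(V_t)\le\beta(V_{t-1})$. Since $V_t\le2V_{t-1}$,
\[
\sum_{t\le T}\beta(V_{t-1})\log\frac{V_t}{V_{t-1}}\le\sum_{t\le T}\beta(V_t)\log\frac{V_t}{V_{t-1}}+\beta(1)\log2\le\int_1^{V_T}\frac{\beta(v)}v\,dv+\beta(1)\log2 .
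\]
Write $V=V_T$ and $b=2\beta(V)/K$. As $\log2+\sqrt{2\pi}<4$, we obtain
\[
\Reward_T\ge bF(\norm{\theta_T},V)-\frac1K\Big(\int_1^V\frac{\beta(v)}v\,dv+4\beta(1)\Big).
\]

\emph{The conjugate.} The case $u=0$ follows from $F\ge0$. For $U=\norm u>0$, choose $z>0$ with $b\psi'(z)=U\sqrt V$. Let $\chi(y)=y\sinh y-\cosh y+1$. Convexity gives $\cosh y-1\ge y\sinh y_0-\chi(y_0)$. Apply this inside the definition of $F$, with $y=\eta x/(1+\eta)$ and $y_0=\eta z\sqrt V$. Since $b\int_0^\infty\sinh(\eta z\sqrt V)e^{-\eta^2V/2}d\eta=U$, we find for all $x\ge0$ that
\begin{align*}
Ux-bF(x,V)&\le b\int_0^\infty(1+\eta)\,\chi(\eta z\sqrt V)\,e^{-\eta^2V/2}\,\frac{d\eta}\eta\\
&=b\big(z\psi'(z)-\psi(z)\big)+\frac b{\sqrt V}\sqrt{\frac\pi2}\,\big((z^2-1)e^{z^2/2}+1\big).
\end{align*}
The first term equals $b\psi^*(U\sqrt V/b)$, which is at most $U\sqrt{2VL}$ by Lemma~\ref{lem:conj}. Using $b/\sqrt V=U/\psi'(z)$ and \eqref{eq:disc}, the second is at most
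\[
U\Big(z^2-1+\frac{z^2}{e^{z^2/2}-1}\Big)\le U(z^2+1).
\]
Also by \eqref{eq:disc}, $e^{z^2/2}\le1+eU\sqrt V/\beta(V)$, so $z^2\le2L+2$. The theorem follows from \eqref{eq:dual}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Dividing the plays and $U$ by $\eps$, we may assume $\eps=1$. Fix $\gamma\in(0,1/2)$ so small that
\begin{equation}\label{eq:gamma}
\mu:=\min_{|s-1|\le\gamma}se^{-s}\qquad\text{satisfies}\qquad\frac{\sqrt{2\pi}}\mu<K+\delta .
\end{equation}
We consider rounds $t\ge n$ with $n$ large. Every $o(1)$ term and every threshold on $n$ below depends only on $U$ and $\gamma$, and not on the algorithm or on the $r_t$.

\emph{Step 1: removing the dependence on the path.} Use the random adversary of Section~\ref{sec:tools}. For $x\in\Lambda_t=\{-t,-t+2,\dots,t\}$, let $M_t(x)\ge0$ be the minimum of $W_t$ over the sign sequences with $S_t=x$. For a function $\phi$ on $\Lambda_t$ and $y\in\Lambda_{t-1}$, write
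\[
P\phi(y)=\frac{\phi(y+1)+\phi(y-1)}2,\qquad D\phi(y)=\frac{\phi(y+1)-\phi(y-1)}2 .
\]
The martingale property, applied at a minimizing sequence, gives $M_{t-1}\ge PM_t$. Also $\E M_t(S_t)\le\E W_t=1$. Define
\[
\ell_t=\sqrt{t/\log t},\qquad v_t=U\ell_t,\qquad x_t=r_t+\ell_t,\qquad\phi_t=\min(M_t/v_t,1).
\]
We write $\E\phi_t$ for $\E\phi_t(S_t)$, and likewise $\E\phi_t^2$. By the above and \eqref{eq:wealth},
\begin{equation}\label{eq:phi}
\E\phi_t\le1/v_t,\qquad\phi_t(x)=1\quad\text{for all }x\in\Lambda_t\text{ with }|x|\ge x_t .
\end{equation}
The energy of round $t$ is
\[
\En_t=\E\big[D\phi_t(S_{t-1})^2\big]=\E\phi_t^2-\E\big[P\phi_t(S_{t-1})^2\big].
\]

\emph{Step 2: the total energy is bounded.} Let $\Phi_v(y)=y-y^2/(2v)$ for $0\le y\le v$, and $\Phi_v(y)=v/2$ for $y>v$. This function is nondecreasing, and $\Phi_v(y)\ge y-y^2/(2v)$ for all $y\ge0$. Put
\[
A_t=\E\,\Phi_{v_t}(M_t(S_t))=v_t\big(\E\phi_t-\tfrac12\E\phi_t^2\big)\in[0,1].
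\]
We have $M_{t-1}\ge v_tP\phi_t$ and $v_t/v_{t-1}\le\sqrt{t/(t-1)}\le1+1/t$. Therefore
\[
A_{t-1}\ge v_t\,\E\phi_t-\frac{v_t}2\Big(1+\frac1t\Big)\E\big[P\phi_t(S_{t-1})^2\big],
\]
and so
\begin{equation}\label{eq:drop}
A_{t-1}-A_t\ge\frac{v_t}2\Big(\En_t-\frac{\E\phi_t^2}t\Big).
\end{equation}

To control the last term we use the logarithmic Sobolev inequality of \citet{gross75}. It states that, for a function $H$ on $\{-1,1\}^t$ with the uniform measure,
\[
\E\Big[H^2\log\frac{H^2}{\E H^2}\Big]\le2\sum_{i=1}^t\E\big[(D_iH)^2\big],
\]
where $D_iH$ is half the difference between the values of $H$ at $\sigma_i=1$ and at $\sigma_i=-1$. For $H=\phi_t(S_t)$, the right side is $2t\En_t$. Suppose that $\E\phi_t^2>t^{-3/4}$. By Jensen's inequality for $\log(1/H)$ under the density $H^2/\E H^2$, and by \eqref{eq:phi}, the left side is at least
\[
\E\phi_t^2\cdot\log\frac{\E\phi_t^2}{(\E\phi_t)^2}\ \ge\ \E\phi_t^2\cdot\log\frac{U^2t^{1/4}}{\log t}\ \ge\ \E\phi_t^2\cdot\frac{\log t}5 .
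\]
So, whether or not $\E\phi_t^2>t^{-3/4}$, we have $\E\phi_t^2/t\le10\,\En_t/\log t+t^{-7/4}$. Now \eqref{eq:drop} gives
\[
A_{t-1}-A_t\ge\Big(1-\frac{10}{\log t}\Big)\frac{v_t\En_t}2-Ut^{-5/4}.
\]
Since $A_t\in[0,1]$, summing yields
\begin{equation}\label{eq:total}
\sum_{t\ge n}\frac{v_t\En_t}2\le1+o(1)\qquad\text{as }n\to\infty .
\end{equation}

\emph{Step 3: only rounds with $r_t\approx\sqrt{t\log t}$ matter.} Let $s_t=r_t/\sqrt{t\log t}$. By \eqref{eq:phi}, $\Prob(|S_t|\ge x_t)\le1/v_t=t^{-1/2+o(1)}$. On the other hand, summing \eqref{eq:llt} over an interval of length $\ell_t$ gives
\[
\Prob\big(|S_t|\ge(1-\gamma/2)\sqrt{t\log t}\big)\ge t^{-(1-\gamma/2)^2/2-o(1)} .
\]
Hence $x_t>(1-\gamma/2)\sqrt{t\log t}$, and so $s_t\ge1-\gamma$, once $n$ is large. The rounds with $s_t>1+\gamma$ contribute at most $U\sum_{t\ge n}t^{-1-\gamma}=o(1)$ to the sum in the theorem. It remains to treat the rounds with $|s_t-1|\le\gamma$.

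\emph{Step 4: each such round needs energy.} Since $\Prob(S_t\ge0)\ge1/2$, \eqref{eq:phi} provides a point $a\in\Lambda_t$ with $a\ge0$ and $\phi_t(a)\le2/v_t<1$. Necessarily $a<x_t$. Let $b$ be the smallest point of $\Lambda_t$ with $b\ge x_t$, which exists because $x_t=O(\sqrt{t\log t})$. Put $Y=\{a+1,a+3,\dots,b-1\}$, a subset of $\Lambda_{t-1}\cap(0,x_t+1)$. As $\phi_t(b)=1$, Cauchy--Schwarz gives
\[
\Big(1-\frac2{v_t}\Big)^2\le\Big(2\sum_{y\in Y}D\phi_t(y)\Big)^2\le4\sum_{y\in Y}p_{t-1}(y)\,D\phi_t(y)^2\ \sum_{y\in Y}\frac1{p_{t-1}(y)} .
\]
By \eqref{eq:llt}, and because $\int_0^ze^{y^2/2}dy\sim e^{z^2/2}/z$ as $z\to\infty$,
\[
\sum_{y\in Y}\frac1{p_{t-1}(y)}\le(1+o(1))\sqrt{\frac{\pi t}2}\cdot\frac12\int_0^{x_t+3}e^{y^2/(2(t-1))}dy
=(1+o(1))\,\frac{\sqrt{2\pi t}}4\cdot\frac t{x_t}\,e^{x_t^2/2t}.
\]
This bounds from below the contribution of the points $y>0$ to $\En_t$. The same argument applies to the points $y<0$. Adding the two bounds,
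\[
\frac{v_t\En_t}2\ge(1-o(1))\,\frac{U\ell_tx_t}t\cdot\frac{e^{-x_t^2/2t}}{\sqrt{2\pi t}} .
\]
Now $\ell_tr_t/t=s_t$ and $\ell_t^2/t=1/\log t$. Thus $\ell_tx_t/t\ge s_t$ and $x_t^2/2t=r_t^2/2t+s_t+o(1)$, so
\[
\frac{v_t\En_t}2\ge(1-o(1))\,\frac\mu{\sqrt{2\pi}}\cdot\frac U{\sqrt t}\,e^{-r_t^2/2t}.
\]
Together with \eqref{eq:total} and Step 3, this shows that the sum in the theorem is at most $\sqrt{2\pi}/\mu+o(1)$. By \eqref{eq:gamma}, that is below $K+\delta$ for large $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:test}}
\begin{proof}
Clearly (b) implies (c). To see that (c) implies (a), apply Theorem~\ref{thm:lower} after setting $r_t=\infty$ in the finitely many rounds where the guarantee fails.

Assume (a). Replacing $r_t$ by $\min(r_t,2\sqrt{t\log t})$ preserves monotonicity and (a), and only strengthens (b). So we may assume $r_t^2\le4t\log t$. By monotonicity, the terms of the series with index in $[t/2,t]$ total at least $\frac12\sqrt t\,e^{-r_t^2/t}$. This must tend to zero, so $r_t^2\ge\frac12t\log t$ for large $t$.

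Starting from a large integer $t_0$, define $t_{k+1}=t_k+\lceil t_k/\log t_k\rceil$. For $k\ge1$, let $w^{(k)}$ and $c_k$ be the strategy and the constant of Lemma~\ref{lem:block} for
\[
N=t_{k+1},\qquad r=r_{t_k}-\log t_k .
\]
The condition $r\ge2\sqrt N$ holds because $t_0$ is large. We have $r_{t_k}^2=\Theta(t_k\log t_k)$ and $t_{k+1}/t_{k-1}=1+O(1/\log t_k)$. Hence, for $t_{k-1}<t\le t_k$,
\[
\frac{r_t^2}{2t}\le\frac{r_{t_k}^2}{2t_{k-1}}\le\frac{r^2}{2N}+O(1),
\qquad\text{and}\qquad
\frac{N^{3/2}}{r^2}=O\Big(\frac{t_k-t_{k-1}}{\sqrt{t_k}}\Big).
\]
It follows that $c_k=O\big(\sum_{t_{k-1}<t\le t_k}t^{-1/2}e^{-r_t^2/2t}\big)$, and so $\sum_kc_k<\infty$. We can therefore choose positive weights $m_k\to\infty$ with $\sum_km_kc_k\le\eps$.

Play $w_t=\sum_km_kw_t^{(k)}$. The wealth of strategy $k$ starts at $c_k$ and is nonnegative on every gradient sequence. The norm of each of its plays is thus at most its current wealth, which gives $\norm{w_t^{(k)}}\le2^{t-1}c_k$. So the series defining $w_t$ converges absolutely. The combined algorithm has budget $\eps$, and for $t_k<T\le t_{k+1}$ it satisfies
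\[
\eps+\Reward_T\ge m_k\big(\norm{\theta_T}-r_T+\log t_k\big)_+ .
\]
Fix $U>0$. For all large $k$ we have $m_k\ge U$ and $U\log t_k\ge\eps$. Then \eqref{eq:dual} gives $R_T(U)\le\eps+U(r_T-\log t_k)\le Ur_T$, which proves (b).
\end{proof}

\end{document}
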